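# RANKING FROM COUNTEREXAMPLES WITH LIES: THE EXACT QUERY COMPLEXITY $n(k+1)$, AND THE DISAPPEARANCE OF THE SORTING TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a game introduced by Alon, Moran and Moran, a learner searches for a hidden linear order on $n$ items by proposing orders. Each proposal is confirmed or is answered with a pair that it allegedly gets wrong, and up to $k$ answers may be false. The optimal number $Q(n,k)$ of proposals was known to be $\Theta(n\log n+nk)$, and exact values had been computed only for $n\le 7$. We prove that there is an absolute constant $C_0$ such that

$$Q(n,k)=n(k+1)\qquad\text{for all } n\ge2 \text{ and all } k\ge C_0\log^4 n.$$

This is the number of proposals needed when the hidden order is promised to be one of the $n$ rotations of a known order. So, once polylogarithmically many lies are allowed, searching among all $n!$ orders costs no extra proposal. The formula is false for $k\le\log_2 n-4$. We also give a deterministic learner that is not told $k$ and uses $nk+O(n\log^4 n)$ proposals. For deterministic learners this answers the question of the optimal constant in front of $nk$: it is $1$.

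## 1. Introduction

**The game.** The following search problem is due to Alon, Moran and Moran [1]. One ranking of $n$ items, the target, is hidden. In each round the learner proposes a ranking. If the proposal is the target, the oracle may confirm it, and the game ends. An oracle that does not confirm must name two items and claim that the proposal orders them wrongly. At most $k$ of these claims may be false, and a false claim may be used to reject a correct proposal. Following [2], let $Q(n,k)$ be the least worst-case number of proposals, the confirmed one included, of a deterministic learner that knows $k$.

The main theorem of [1] gives $Q(n,k)=\Theta(n\log n+nk)$. The two terms come from two different oracles. One makes the learner sort. The other uses only the rotations of a fixed order and answers with arcs of the Condorcet cycle $1\to2\to\dots\to n\to1$. The authors ask for the precise complexity, and in particular for the two leading constants.

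The paper [2] determines $Q(n,0)$ for $n\le7$ by computer. It repeats the question about the $nk$ term as its Question 9.3 and reports these computed values [2, Remark 7.2].

| $Q(n,k)$ | $k=0$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|
| $n=2$ | 2 | 4 | 6 | |
| $n=3$ | 3 | 6 | 9 | 12 |
| $n=4$ | 5 | 8 | 12 | |
| $n=5$ | 7 | 10 | | |

**What this paper does.** Every entry with $k\ge1$ equals $n(k+1)$; this is noted in [2] for the row $n=3$. The same number is the value of the much smaller game played on $n$ rotations, where the learner can propose each rotation $k+1$ times.

One might expect the agreement to be an accident of small $n$. The oracle could make the learner do some sorting first, or between its lies, and gain at least a few rounds. We prove that for $k\ge C_0\log^4n$ it gains none.

**Earlier bounds and borrowed ideas.** The leading constant is elementary when $k$ is much larger than $n$. The learner keeps an acyclic set of answers, proposes a linear extension of it, and discards a cycle whenever one appears. This gives $Q(n,k)\le nk+\binom n2+1$. Our task is to remove the excess over $n(k+1)$ entirely, and to do so for small $k$.

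Both lower-bound oracles below are those of [1]. Our reformulation of the game in terms of cycles is the acyclicity test of [2, §2], applied to the game with lies.

The tools in Section 3 use Grünbaum's inequality [3] for log-concave densities [4]. Lemma 3.1 is the log-concave weighted majority algorithm of [1], itself a descendant of [6], with a sharper analysis and a duality step added. Lemma 3.2 is a cutting-plane argument that tolerates corrupted cuts; log-concave density updates were used against corrupted feedback by Paes Leme, Podimata and Schneider [5]. The main new ingredients are Lemma 3.3 and the accounting in Sections 4 and 5.

**Results.**

- *The exact value* (Theorem 6.1). $Q(n,k)=n(k+1)$ whenever $n\ge2$ and $k\ge C_0\log^4n$.
- *A threshold is necessary* (Proposition 2.1). $Q(n,k)>n(k+1)$ whenever $k\le\log_2n-4$.
- *An unknown number of lies* (Corollary 6.2). One deterministic learner uses $nk+O(n\log^4n)$ proposals for every $k$.
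- *Below the threshold* (Corollary 6.3). $Q(n,k)=(1+o(1))nk$ whenever $k/\log n\to\infty$.

The proofs use no computation. The constant $C_0$ is large, so the theorem does not re-derive the table that suggested it. We make no claim about running time.

**Method.** Give each item a budget of $k+1$ rounds. The learner collects arc-disjoint cycles of answers, each of which contains a lie. The items lying on most of these cycles turn out to have a definite cyclic order. There are then two ways to save rounds. An item missed by many cycles leaves part of its budget unused. An answer that jumps over several items of the cyclic order is a lie for several rotations at once.

The geometric algorithm that collects cycles wastes some rounds on every item it handles. We therefore run it only on items that have already received enough jumping answers to pay for the waste. The obstacle is that the tail of such an answer may end up outside the cyclic order. It can then be ranked first, and the answer refutes nothing. Lemma 3.3 ties heavily used tails back to the other items, before the learner knows which items will lie in the cyclic order.

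## 2. Preliminaries

Throughout, $n\ge2$, $\log$ has base $2$, and implied constants are absolute. An *arc* $uv$ is an ordered pair of distinct items, with *tail* $u$ and *head* $v$. It asserts that $u$ precedes $v$, and a ranking *violates* it if the ranking puts $v$ before $u$.

If a proposal puts $v$ before $u$ and the oracle names $\{u,v\}$, we record the arc $uv$. The answer is a lie exactly when the target violates this arc. Arcs are counted with multiplicity. A ranking *survives* a multiset of arcs if it violates at most $k$ of them.

Cycles are directed and do not repeat items. Every ranking violates an arc of every cycle. If it violates only one, it lists the items of the cycle in a rotation of their cyclic order. A multiset of arcs is *Eulerian* if each item has equal in-degree and out-degree; such a multiset splits into cycles.

**Proposition 2.1.** *We have $Q(n,k)\ge n(k+1)$, and the inequality is strict if $k\le\log n-4$.*

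*Proof.* Let the oracle answer each proposal with an arc of $1\to2\to\dots\to n\to1$ that the proposal violates. After $n(k+1)-1$ answers, some arc has been used at most $k$ times. The rotation violating only that arc is a legitimate target for the whole transcript, so another proposal is needed.

For the second claim, let the oracle simulate binary insertion sort. It names the pair that the sorting algorithm would compare next, and continues with the outcome opposite to the proposal. All answers are true of the resulting order. Their number is at least

$$\sum_{i=1}^n\lfloor\log i\rfloor\ \ge\ \log n!-n\ >\ n(\log n-3).\qquad\square$$

**Definition 2.2.** In each round of the *cycle game*, an adversary offers a cycle on the items and a *selector* selects one of its arcs.

**Lemma 2.3.** *Suppose the selector can ensure that after $T$ rounds every ranking violates more than $k$ selected arcs. Then a learner can ensure that, unless one of its first $T$ proposals is confirmed, every ranking violates more than $k$ of the first $T$ recorded arcs. In particular $Q(n,k)\le T$.*

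*Proof.* Call a multiset $S$ of at most $T$ arcs *good* if the selector, holding $S$, can ensure its goal in the remaining $T-|S|$ rounds. The empty multiset is good.

If $S$ is good and $|S|<T$, every cycle contains an arc $e$ with $S+e$ good. Hence the arcs $e$ for which $S+e$ is not good form an acyclic digraph. The learner proposes a ranking that violates none of them. The recorded arc is violated by the proposal, so it keeps the multiset good. $\square$

From now on we play the cycle game. We use three standard facts. The first two concern a log-concave probability density on $\mathbb R^d$ and can be found in [4, §5].

- **(F1)** Every closed half-space containing the centroid has probability at least $1/e$.
- **(F2)** If $Y$ is an affine function, then $t\mapsto\Pr[Y>t]$ is log-concave.
- **(F3)** A circulation in a capacitated network maximises a linear objective if and only if its residual network has no cycle of positive value.

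## 3. Three selection rules

The first rule ensures that almost all selected arcs lie on disjoint cycles. In this lemma only, the adversary may also offer a loop, which counts as a cycle of length one.

**Lemma 3.1 (Collecting cycles).** *Let $0<\eta\le1/8$. There is a selection rule with the following property. At any time, if the multiset $F$ of selected arcs has $d$ distinct endpoints, it contains an Eulerian multiset $E$ with*

$$|E|\ \ge\ (1-4\eta)|F|-\frac d\eta\ln\frac n\eta .$$

*Proof.* For $x\in[0,n]^n$ put $\Phi(x)=\sum_{uv\in F}(1+x_u-x_v)_+$, and let $Z$ be the average of $e^{-\eta\Phi}$ over the cube. Take expectations under the log-concave density proportional to $e^{-\eta\Phi}$. The differences $x_u-x_v$ sum to zero around the offered cycle, so we can select an arc with $\mathbb E(x_u-x_v)\ge0$. This multiplies $Z$ by $\mathbb Ee^{-\eta Y_+}$, where $Y=1+x_u-x_v$. For a loop the factor is $e^{-\eta}$.

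Otherwise let $G(t)=\Pr[Y>t]$. Then $p=G(0)\ge1/e$ by (F1), and $m=\int_0^\infty G\ge\mathbb EY\ge1$. The function $G_0(t)=pe^{-pt/m}$ has the same value at $0$ and the same integral as $G$. By (F2), $G-G_0$ is first nonnegative and then nonpositive on $[0,\infty)$. Since $e^{-\eta t}$ decreases,

$$\int_0^\infty e^{-\eta t}G(t)\,dt\ \ge\ \int_0^\infty e^{-\eta t}G_0(t)\,dt\ =\ \frac1{\eta/p+1/m}\ \ge\ 1-3\eta .$$

Thus $\mathbb Ee^{-\eta Y_+}=1-\eta\int_0^\infty e^{-\eta t}G(t)\,dt\le e^{-\eta(1-3\eta)}$. It follows that $Z\le e^{-\eta(1-3\eta)|F|}$ at all times.

Let $x\in[0,n-1]^n$. Increasing each of the $d$ relevant coordinates by at most $\eta$ increases $\Phi$ by at most $\eta|F|$. Hence $Z\ge(\eta/n)^de^{-\eta\Phi(x)-\eta^2|F|}$, and so

$$\Phi(x)\ \ge\ (1-4\eta)|F|-\frac d\eta\ln\frac n\eta.\tag{1}$$

Now let $E\subseteq F$ be a largest Eulerian multiset. Form a digraph from the arcs of $F\setminus E$, with weight $1$, and the reversed arcs of $E$, with weight $-1$. A cycle of positive weight would enlarge $E$, so there is none. Let $x_v\in[0,n-1]$ be the largest weight of a path, possibly empty, ending at $v$.

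Then $1+x_u-x_v\le0$ for $uv\in F\setminus E$, and $1+x_u-x_v\ge0$ for $uv\in E$. As $E$ is Eulerian, $\Phi(x)=|E|$. Apply (1). $\square$

The second rule inserts a few items into a known chain. Its cost per lie does not depend on the length of the chain.

**Lemma 3.2 (Insertion).** *Let $L$ be a linearly ordered set of items, possibly empty, let $I$ be a disjoint set of $r\ge1$ items, and let $j\ge0$. If all offered cycles lie in $L\cup I$, the selector can ensure within $O(r(j+\log n))$ rounds that every ranking extending the order of $L$ violates more than $j$ selected arcs.*

*Proof.* Work in $\mathbb R^{r+1}$, with coordinates $x_0$ and $x_v$ for $v\in I$. For the $i$-th item $v$ of $L$, define $x_v=ix_0$. We maintain a convex, positively homogeneous function $g$, initially $\|x\|_1$, and take expectations under the density proportional to $e^{-g}$.

From the offered cycle select an arc $uv$ for which the nonzero functional $\ell(x)=x_u-x_v$ has $\mathbb E\ell\ge0$. Let $m>0$ be the maximum of $\ell$ on $\{g\le1\}$, attained at $p$. Replace $g$ by $g+\ell_+/m$. This at most doubles $g$ at any point.

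For $s\ge0$, translation by $sp$ maps $\{\ell\ge0\}$ onto $\{\ell\ge sm\}$ and increases the old $g$ by at most $s$. With (F1), this gives $\Pr[\ell\ge sm]\ge e^{-s-1}$. Therefore

$$1-\mathbb Ee^{-\ell_+/m}=\int_0^\infty e^{-s}\Pr[\ell\ge sm]\,ds\ \ge\ \frac1{2e}.$$

So after $T$ rounds, $\int e^{-g}\le2^{r+1}e^{-T/(2e)}$.

Suppose $\sigma$ extends the order of $L$ and violates at most $j$ selected arcs. Consider the cone of points whose values $x_v$ order $L\cup I$ as $\sigma$ does. Only arcs violated by $\sigma$ change $g$ on this cone, so $g\le2^j\|x\|_1$ there.

The cone meets $[0,1]^{r+1}$ in volume at least $(2n^2)^{-(r+1)}$. Indeed, for each $x_0\in[1/(2n),1/n]$, the items of $I$ can be placed in their intervals of length $x_0$ in a set of volume at least $x_0^r/r!$. Rescaling by $2^j$, we obtain $\int e^{-g}\ge(2^{j+1}en^2)^{-(r+1)}$. The two bounds give $T=O(r(j+\log n))$. $\square$

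The third rule is played on paths. In each round the adversary offers a path $a\,f_1\cdots f_s\,v$ with $s\ge1$, where $a=v$ is allowed. The selector takes one of three things:

- the first arc, called an *entry*;
- the last arc, called an *exit*;
- an inner arc, called a *link*, to which it gives one of $K$ colours.

Let $H$ be a set containing all inner items offered so far. Vectors $y^1,\dots,y^K\in[-1,1]^H$ are *admissible* if $y^i_{f'}\le y^i_f$ for every link $ff'$ of colour $i$. The example to keep in mind is the indicator of a set that no link of colour $i$ enters. The lemma says that, on average over the colours, such sets have nearly as many entries as exits.

**Lemma 3.3 (Linking).** *Let $K\ge1000$. There is a rule such that at any time, for all admissible $y^1,\dots,y^K$ with average $y$,*

$$\sum_{\text{exits }fv}y_f-\sum_{\text{entries }af}y_f+\frac{\#\text{links}}3\ \le\ \frac{\#\text{exits}+\#\text{entries}}{200}+K|H|\ln(2000n).$$

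*Proof.* Put $\gamma=1/(1000n)$. For each colour $i$ we maintain a log-concave measure $\mu_i$ on the points $x\in[-1,1]^n$, initially the uniform probability measure. Let $Z_i$ be its mass and $\bar x^i$ its centroid, and let $\bar x$ be the average of the $K$ centroids.

If $\bar x^i_{f_{t+1}}-\bar x^i_{f_t}\ge\gamma$ for some $i$ and $t$, select $f_tf_{t+1}$ as a link of colour $i$. Restrict $\mu_i$ to $\{x_{f_{t+1}}-x_{f_t}\le\gamma\}$. By (F1), $\ln Z_i$ drops by more than $1/3$. A neighbourhood of the origin is never removed, so $Z_i$ stays positive.

Otherwise $\bar x_{f_s}\le\bar x_{f_1}+n\gamma$, and there are two cases.

- If $\bar x_{f_1}\ge0$, select the entry and multiply every $\mu_i$ by $e^{-x_{f_1}/K}$.
- If $\bar x_{f_1}<0$, select the exit and multiply every $\mu_i$ by $e^{x_{f_s}/K}$.

We have $\ln\mathbb Ee^\xi\le\mathbb E\xi+\mathbb E\xi^2$ when $|\xi|\le1$. So in both cases $\sum_i\ln Z_i$ grows by at most $n\gamma+1/K\le1/500$. Writing $P=\#\text{exits}+\#\text{entries}$, we get

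$$\sum_i\ln Z_i\ \le\ P/500-\#\text{links}/3 .$$

For a lower bound, consider the points whose coordinates in $H$ are within $\gamma/2$ of those of $(1-\gamma/2)y^i$. They have initial measure $(\gamma/2)^{|H|}$, satisfy all restrictions imposed on $\mu_i$, and are within $\gamma$ of $y^i$ on $H$. Hence

$$\sum_i\ln Z_i\ \ge\ -K|H|\ln(2000n)+\sum_{\text{exits }fv}y_f-\sum_{\text{entries }af}y_f-\gamma P .$$

Compare the two bounds. $\square$

## 4. The first phase: collecting cycles and paying for the waste

Fix a small absolute constant $c>0$, then a large absolute constant $C_0$, and assume $k\ge C_0\log^4n$. Put

$$h=\Big\lfloor\frac{ck}{\log n}\Big\rfloor,\qquad M=30,\qquad D=2Mh,\qquad K=MD,\qquad \Lambda=\lceil400K\ln(2000n)\rceil,$$

$$q=\Big\lfloor\frac{k-2K}h\Big\rfloor,\qquad J=k-qh,\qquad \eta=\frac1{16q}.$$

Both $K$ and $\Lambda$ are $O(ck)$, and $q=O(c^{-1}\log n)$. So for every sufficiently small $c$ we can choose $C_0$ such that

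$$q\ge1,\qquad 2K\le J\le3K<k/3,\qquad 30\Lambda\le k/100,\qquad h\ge96q^2\ln(16qn).\tag{2}$$

The last inequality is where the fourth power of $\log n$ is needed.

For a cyclically ordered set $R$ of items and $z\in R$, let $\mathcal R_z$ be the set of rankings that list $R$ in its cyclic order starting from $z$. The other items may be placed anywhere.

**Proposition 4.1.** *The selector has a strategy that stops after $T_1\le kn$ rounds, at which point every ranking violates at least $k-J$ selected arcs. If some ranking survives, there are a cyclically ordered set $R$, possibly empty, and integers $w_z\le k$ for $z\in R$, such that, with $r=n-|R|$:*

*(a) if $R\ne\emptyset$, every survivor belongs to some $\mathcal R_z$;*

*(b) every ranking in $\mathcal R_z$ violates at least $w_z$ selected arcs;*

*(c) $T_1\le\sum_{z\in R}w_z+0.96\,kr$.*

The rest of the section proves this. Note that (c) has no error term for the items of $R$.

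**The strategy.** Each selected arc is labelled a *deposit*, an *entry*, a *link*, a *spare* or a *trial*. A deposit is either *direct* or an *exit*. Some spares and trials will be moved to a *bank* of disjoint cycles. A spare is *unspent* until it is banked.

An item becomes a *hub* when it is the tail of $\Lambda$ arcs that are direct deposits or entries. It becomes *heavy* when it becomes a hub or is the head of $D$ deposits. Both changes are permanent. An item that is not heavy is *light*.

One copy of the linking rule, with $K$ colours, runs throughout. Time is divided into $q$ *epochs*. Each epoch starts a fresh copy of the rule of Lemma 3.1 and an empty network. The network will contain the trials of the epoch, each with capacity $1$ and value $1$, and some *open* ordered pairs, with unbounded capacity and value $0$. It carries an integer circulation $\varphi$, initially zero. The *throughput* of an item is the flow entering it.

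Given an offered cycle $\Gamma$, apply the first rule that fits.

1. *Some arc $uv$ of $\Gamma$ has a light head and has been deposited fewer than $h$ times.* If $u$ is not a hub, select $uv$ as a direct deposit. If $u$ is a hub, walk backwards from $u$ along $\Gamma$ to the first item $a$ that is not a hub; it exists because $v$ is not a hub. Offer the path from $a$ to $v$ to the linking rule and make its selection. An exit counts as a deposit of $uv$.

2. *Some arc of $\Gamma$ has a light head and fewer than $h$ unspent spares.* Select it as a spare.

3. *Otherwise,* declare open all arcs of $\Gamma$ with light heads.
   - If $\Gamma$ has no heavy item, add $\Gamma$ to $\varphi$ repeatedly until some throughput equals $h$. Close the epoch and consider the same offer again.
   - If $\Gamma$ has heavy items, then in their order along $\Gamma$ they form a cycle or a loop. Offer it to the rule of Lemma 3.1. If that rule selects $u'v'$, select the arc of $\Gamma$ entering $v'$ as a trial. Then augment $\varphi$, one unit at a time, along simple residual cycles of positive value. Stop when none is left or some throughput equals $h$. If some throughput equals $h$, close the epoch.

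Each unit step changes a throughput by at most one. So when an epoch closes, its largest throughput is exactly $h$, and no open pair carries more than $h$ units. Every open pair has $h$ unspent spares. On closing, we bank the trials used by $\varphi$ and as many spares of each open pair as $\varphi$ sends through it.

The phase stops when the $q$-th epoch closes. An offer still unanswered at that moment is passed to the second phase.

The following bounds are immediate from the rules.

- Each ordered pair is deposited at most $h$ times, and has no more unspent spares than deposits.
- Each item is the head of at most $D$ deposits.
- Each item is the tail of at most $\Lambda$ direct deposits and entries in total.

Let $U$ be the set of items that become heavy, and $H$ the set that become hubs.

**Lemma 4.2.** *The phase stops, and at most $h|U|$ trials remain outside the bank.*

*Proof.* Put $A=(|U|/\eta)\ln(n/\eta)$. Suppose an epoch does not close at its $t$-th trial. By (F3), the circulation then has the maximum possible value; call it $\beta$.

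Each arc selected by the rule of Lemma 3.1 corresponds to a path of open pairs followed by its own trial. So an Eulerian multiset $E$ of those arcs gives a circulation of value $|E|$. Also, every trial enters a heavy item. Hence

$$(1-4\eta)t-A\ \le\ \beta\ \le\ h|U|.$$

This gives $t\le2h|U|+2A$, and then $t-\beta\le4\eta t+A\le8\eta h|U|+2A$.

Within an epoch the value never decreases, and at most one trial closes the epoch. If there is any trial, then $A\ge1$. So each epoch leaves at most $8\eta h|U|+3A$ trials outside the bank. By (2), the total over all epochs is at most

$$|U|\big(h/2+48q^2\ln(16qn)\big)\le h|U|.$$

The numbers of deposits and entries are bounded, as are the numbers of spares and trials in each epoch. Lemma 3.3 with $y^i=0$ bounds the number of links. Thus the phase stops. $\square$

**The cyclic order.** Each epoch banks an Eulerian multiset with maximum in-degree exactly $h$. So the bank splits into at least $qh=k-J$ cycles, and each item lies on at most $k-J$ of them. Fix such a decomposition. Every ranking violates at least $k-J$ banked arcs.

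Let $R$ be the set of items lying on at least $0.9k$ of these cycles. If there are fewer than $n/2$ such items, or if no ranking survives, put $R=\emptyset$ instead. Call the items of $R$ *regular*, and put $r=n-|R|$.

**Lemma 4.3.** *If some ranking survives, then all survivors induce the same cyclic order on $R$, and the bank has at most $(k-J)|R|+0.95\,kr$ arcs.*

*Proof.* Since there is a survivor, the bank has at most $k$ cycles. Each survivor violates exactly one arc on all but at most $J$ of them. Any three regular items lie together on at least $0.7k>2J$ cycles. Given two survivors, one of these cycles has exactly one violated arc for each of them. So they induce the same cyclic order on every triple of regular items, and hence on $R$.

If $R\ne\emptyset$, every other item lies on fewer than $0.9k$ cycles. If $R=\emptyset$, more than half of all items do, so the bank has at most $0.95\,kn$ arcs. The bound follows in both cases. $\square$

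**Counting the other arcs.** Call an ordered pair $uv$ of regular items *short* if $v$ is fewer than $M$ steps after $u$ in the cyclic order. No other pair is short. Call a deposit *long* unless it is a direct deposit of a short pair; in particular, all exits are long.

Let $N$ be the number of long deposits. Let $N_0$ be the total number of direct deposits and unspent spares of short pairs.

**Lemma 4.4.** *At most $N_0+7N$ selected arcs lie outside the bank. Moreover $|H|\le6N/\Lambda$, and every admissible family with average $y$ satisfies*

$$\sum_{\text{exits }fv}y_f\ \le\ \sum_{\text{entries }af}y_f+0.03N.\tag{3}$$

*Proof.* Let $N_1$ and $N_2$ be the numbers of entries and links. An item is the head of fewer than $Mh=D/2$ deposits of short pairs, and likewise the tail of fewer than $D/2$. The definitions of hubs and heavy items therefore give

$$|H|\le2(N+N_1)/\Lambda,\qquad |U|\le2N/D+|H|.$$

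By the choice of $\Lambda$, we have $K|H|\ln(2000n)\le(N+N_1)/200$. There are at most $N$ exits, so Lemma 3.3 yields

$$\sum_{\text{exits }fv}y_f-\sum_{\text{entries }af}y_f+N_2/3\ \le\ (N+N_1)/100 .$$

Taking every $y^i$ identically $-1$ gives $0.99N_1+N_2/3\le1.01N$. Hence $N_1\le2N$ and $N_1+N_2\le4N$. This proves (3) and the bound on $|H|$. It also gives $h|U|\le N/30+6hN/\Lambda\le N$.

Besides the $N_0$ arcs on short pairs, the arcs outside the bank are the $N$ long deposits, at most $N$ unspent spares, at most $4N$ entries and links, and, by Lemma 4.2, at most $N$ trials. $\square$

**Recovering the cost.** Let $\mathcal A$ consist of the long deposits, the entries and the links. For each $z\in R$, choose $\sigma_z\in\mathcal R_z$ violating as few arcs of $\mathcal A$ as possible. Let $b_z$ be the smaller of that number and $K$, and put $B=\sum_{z\in R}b_z$. The next lemma shows that these forced violations pay for the $7N$ arcs above.

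**Lemma 4.5.** $B\ge9N-30\Lambda r$.

*Proof.* If $R=\emptyset$, then $N\le Dr$. If $0<|R|<M$, then $n<2M$ and there are no hubs, since the first hub would need $\Lambda>nh$ direct deposits. All pairs of regular items are then short, so $N\le(D+\Lambda)r$. In both cases the claimed lower bound is at most zero. We may therefore assume $|R|\ge M$.

Let $X_z$ be the initial segment of $\sigma_z$ that ends with its $M$-th regular item. Each regular item lies in exactly $M$ of these sets. Every arc entering $X_z$ from outside is violated by $\sigma_z$.

Call $z$ *clean for colour $i$* if $b_z<K$ and $\sigma_z$ violates no link of colour $i$. Then $z$ fails to be clean for at most $b_z$ colours. For a hub $f$, put

$$y^i_f=\begin{cases}1,&\text{if } f\in X_z \text{ for at least } 2M \text{ items } z \text{ that are clean for } i,\\0,&\text{otherwise.}\end{cases}$$

This family is admissible: if $ff'$ is a link of colour $i$, $z$ is clean for $i$, and $f'\in X_z$, then $f\in X_z$. Let $y$ be its average.

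*Entries.* An entry $af$ with $a$ regular and $y_f>0$ is violated by $\sigma_z$ for at least $M$ items $z$ with $b_z<K$. So there are at most $B/M$ such entries. At most $\Lambda r$ entries have their tail outside $R$. By (3),

$$\sum_{\text{exits }fv}y_f\ \le\ B/M+\Lambda r+0.03N.\tag{4}$$

*Deposits.* Discard the long deposits whose head is outside $R$, and the direct ones whose tail is outside $R$. At least $N-2\Lambda r$ long deposits remain. An *incidence* is a remaining deposit $uv$ together with an item $z$ such that $v\in X_z$. There are at least $M(N-2\Lambda r)$ incidences. Fix a colour $i$ and divide them into three classes.

- *$z$ is not clean for $i$.* Each such $z$ has at most $MD=K$ incidences. Averaged over the $K$ colours, this class has at most $B$ members.

- *$z$ is clean and $\sigma_z$ violates $uv$.* This class has at most $B$ members.

- *$z$ is clean and $\sigma_z$ puts $u$ before $v$.* Then $u\in X_z$. If $u$ is regular, the pair $uv$ is therefore short. The remaining direct deposits have regular tails and are not short, so this deposit is an exit and $u$ is a hub.

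  A hub $u$ with $y^i_u=0$ lies in fewer than $2M$ of the sets $X_z$ with $z$ clean, and sends at most $Mh$ remaining deposits into each. Such hubs account for at most $2M^2h|H|=MD|H|$ incidences. The other hubs account for at most $M\sum_{\text{exits }fv}y^i_f$.

Average over the colours and divide by $M$:

$$N-2\Lambda r\ \le\ 2B/M+D|H|+\sum_{\text{exits }fv}y_f .$$

By Lemma 4.4, $D|H|\le6DN/\Lambda\le0.01N$. With (4) and $M=30$, we obtain $0.96N\le B/10+3\Lambda r$. $\square$

*Proof of Proposition 4.1.* We have $N_0\le Dn$ and $N\le Dn$. So Lemma 4.4 and (2) give $T_1\le(k-J)n+8Dn\le kn$. We have already seen that every ranking violates at least $k-J$ banked arcs.

Suppose some ranking survives. Part (a) is Lemma 4.3. For $z\in R$, let $s_z\le D$ be the number of arcs counted by $N_0$ that have head $z$. Their tails are regular, so every ranking in $\mathcal R_z$ violates all of them. Put

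$$w_z=k-J+s_z+b_z .$$

Then $w_z\le k$, because $J\ge2K$. The bank, the arcs counted by $N_0$, and $\mathcal A$ are disjoint, which proves (b). Finally, Lemmas 4.3–4.5 give

$$T_1\ \le\ (k-J)|R|+0.95\,kr+N_0+7N\ \le\ \sum_{z\in R}w_z+0.95\,kr+30\Lambda r ,$$

and (c) follows from (2). $\square$

## 5. The second phase: eliminating the rotations

It remains to eliminate the sets $\mathcal R_z$. The rounds spent on them must be counted exactly. For the other $r$ items a crude bound suffices, because only $J$ lies are left.

**Proposition 5.1.** *If some ranking survives the first phase, the selector can leave no survivor within a further*

$$\sum_{z\in R}(k+1-w_z)+O\big(r(J+\log n)\log n\big)$$

*rounds.*

*Proof.* A ranking that still survives violates at most $J$ arcs of this phase. Let $I$ be the set of items outside $R$. If $R=\emptyset$, apply Lemma 3.2 with $L=\emptyset$ and $j=J$. Assume from now on that $R\ne\emptyset$.

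Call a round a *charge to $z$* if its arc is violated by every current survivor in $\mathcal R_z$ and we assign the round to $z$. After $k+1-w_z$ charges, $\mathcal R_z$ has no survivor. We *eliminate* $z$ at that moment, or earlier if Lemma 3.2 shows that $\mathcal R_z$ has no survivor. Eliminated items are never charged, so there are at most $\sum_z(k+1-w_z)$ charges. We must bound the number of other rounds.

If $r=0$, each $\mathcal R_z$ is a single ranking, which violates some arc of every offered cycle. So every round can be made a charge.

If $r\ge1$, we proceed in stages. Let $Z$ be the set of regular items not yet eliminated. If $|Z|\le2$, choose $z\in Z$ and eliminate it by Lemma 3.2, taking $j=J$ and $L=R$ ordered from $z$.

If $|Z|\ge3$, divide $R$ into consecutive cyclic intervals $R_1,R_2,R_3$, each containing at least $\lfloor|Z|/3\rfloor$ members of $Z$. The stage ends when all items of one interval have been eliminated.

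*Cycles that avoid $R_1$ or $R_3$.* All rankings in $\bigcup_{z\in R_1}\mathcal R_z$ induce the same order on $R\setminus R_1$. Give the cycles avoiding $R_1$ to a copy of Lemma 3.2 with this order and $j=J$. If that copy finishes, all of $R_1$ is eliminated. Give the remaining cycles avoiding $R_3$ to a second copy, defined in the same way for $R_3$. Together these use $O(r(J+\log n))$ rounds.

*Cycles that meet both $R_1$ and $R_3$.* Let $p$ be the first item of $R_1$, and let $z$ be the first item of $R_2$ that has not been eliminated. The *marked* items are those of $R_1$, those of $R_2$ before $z$, and some items of $I$, none of which is marked at the start of the stage. We maintain the following invariant:

> Every survivor in $\bigcup_{z'\in R_2}\mathcal R_{z'}$ ranks every marked item at or after $p$.

For marked regular items this follows from the choice of $z$.

The offered cycle contains a marked item, in $R_1$, and an unmarked item, in $R_3$. Select an arc $uv$ with $u$ marked and $v$ unmarked.

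- If $v$ is regular, every ranking in $\mathcal R_z$ puts $v$ before $p$. By the invariant, the round is a charge to $z$.
- If $v\in I$, add one to a tally for $v$, which starts at zero in each stage. Mark $v$ when the tally reaches $J+1$. A survivor satisfies at least one of these $J+1$ arcs, so it ranks $v$ after a marked item. The invariant is preserved.

The tallies use at most $r(J+1)$ rounds. Thus each stage has $O(r(J+\log n))$ rounds that are not charges. Each stage eliminates at least a fifth of $Z$, so there are $O(\log n)$ stages. When $Z$ is empty there is no survivor, by Proposition 4.1(a). $\square$

## 6. The exact value

**Theorem 6.1.** *There is an absolute constant $C_0$ such that $Q(n,k)=n(k+1)$ for all $n\ge2$ and all $k\ge C_0\log^4n$.*

*Proof.* The lower bound is Proposition 2.1. For the upper bound, play the two phases of the cycle game. If no ranking survives the first, at most $kn$ rounds have been used.

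Otherwise, (2) gives $J+\log n=O(h)$, so the error term in Proposition 5.1 is $O(rh\log n)=O(ckr)$. Choose $c$ small enough that this is at most $0.04\,kr$. The total number of rounds is then at most

$$\sum_{z\in R}w_z+0.96\,kr+\sum_{z\in R}(k+1-w_z)+0.04\,kr\ =\ |R|(k+1)+kr\ \le\ n(k+1).$$

Further selections cannot create a survivor. Apply Lemma 2.3 with $T=n(k+1)$. $\square$

In [1] the learner is not told $k$. Since the bound just proved is exactly $n$ rounds per forced violation, the strategy can be repeated without accumulating a loss.

**Corollary 6.2.** *Put $k_0=\lceil C_0\log^4n\rceil$. There is a deterministic learner, independent of $k$, that uses at most $n(k+k_0+1)$ proposals against every oracle telling at most $k$ lies. When $k_0+1$ divides $k+1$, it uses at most $n(k+1)$.*

*Proof.* Run the learner of Theorem 6.1 for $k_0$ lies, and restart it after every $n(k_0+1)$ unconfirmed proposals. By Lemma 2.3, every block that ends without a confirmation contains at least $k_0+1$ lies. So at most $\lfloor k/(k_0+1)\rfloor+1$ blocks are begun. $\square$

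Together with Proposition 2.1, this shows that the optimal constant in front of $nk$ is $1$ for deterministic learners, whether or not they know $k$. The same constant holds well below the threshold of Theorem 6.1.

**Corollary 6.3.** *If $k/\log n\to\infty$, then $Q(n,k)=(1+o(1))nk$.*

*Proof.* Use the rule of Lemma 3.1 on all items. The multiset $E$ splits into at least $|E|/n$ cycles. So no ranking survives $T$ rounds once $(1-4\eta)T>nk+(n/\eta)\ln(n/\eta)$. By Lemma 2.3, $\limsup Q(n,k)/(nk)\le1/(1-4\eta)$ for every fixed $\eta\in(0,1/8]$. Proposition 2.1 gives the lower bound. $\square$

## 7. The frontier

**Question 7.1.** Does $Q(n,k)=n(k+1)$ already hold for $k\ge C\log n$?

The true threshold lies between $\log n-4$ and $O(\log^4n)$. The main obstacle in our proof is the term $K|H|\ln(2000n)$ in Lemma 3.3, which forces the epochs to be shorter than $k$ by a logarithmic factor. Our results say nothing about the constant in front of $n\log n$ when $k$ is small.

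**Question 7.2.** Can one learner, not knowing $k$, attain $n(k+1)$ for every $k$ above a polylogarithmic threshold?

Corollary 6.2 attains it along an arithmetic progression. The second phase uses the number of remaining lies, and we do not know how to avoid that.

**Question 7.3.** What is the optimal constant in front of $nk$ for randomised learners?

The order of growth is unchanged by randomisation [1], but the exact lower bound of Proposition 2.1 does not carry over. If the target is promised to be a rotation, trying the rotations in random order takes at most $(n+1)(k+1)/2$ proposals in expectation.
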